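\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\s}{\mathbf{s}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\defn}[1]{\textbf{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title[Three genotypes and two antibiotics]{Antibiotics Time Machine is NP-hard with three genotypes and two antibiotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The antibiotics time machine of Mira \textsl{et al.} asks for the sequence of drugs that is most likely to return a bacterium to its wild type.
Tran and Yang proved it NP-hard when the numbers of genotypes and drugs are unbounded.
We prove that three genotypes and two drugs suffice.
Neither number can be lowered unless $\mathrm{P}=\mathrm{NP}$.
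We also prove hardness in the original fitness landscape model, with two drugs and ten loci.
The main step is to show that approximate subset sum is NP-hard when the weights form a geometric progression.
\end{abstract}
\maketitle

\section{Problem statement and results}

A drug that selects for one resistance mutation may select against another, so a suitable sequence of drugs can steer bacteria back to their original genotype.
Mira \textsl{et al.}~\cite{Mira} found the best such sequences of length at most six, for $16$ genotypes and $15$ antibiotics, by exhaustive search.
They asked whether longer sequences can be optimized efficiently.
Tran and Yang~\cite{TY} proved that the general problem is NP-hard, by a reduction in which the numbers of genotypes and antibiotics both grow with the input.
In an experiment these two numbers are fixed.
We determine the complexity of the problem for every way of fixing them.

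The model has $d$ states, called genotypes.
The first is the \defn{wild type}, represented by the row vector $\s=(1,0,\dotsc,0)$.
An antibiotic is a $d\times d$ \defn{transition matrix}, that is, a nonnegative matrix with row sums~$1$.
Given a set $\T$ of $K$ such matrices and a length~$N$, the \defn{time machine problem} is to
\begin{equation}\label{eqn:tm}
\text{maximize}\quad \s T_1T_2\dotsm T_N\s^\top\qquad\text{subject to}\quad T_1,\dotsc,T_N\in\T.
\end{equation}
We call $(T_1,\dotsc,T_N)$ a \defn{plan} and the objective its \defn{value}.
Rational numbers are written in binary.
The length $N$ is written in unary, so that a plan has polynomial size.

\begin{thm}\label{thm:class}
Fix positive integers $d$ and $K$.
If $d\le2$ or $K=1$, then \eqref{eqn:tm} can be solved in polynomial time.
If $d\ge3$ and $K\ge2$, then \eqref{eqn:tm} is NP-hard.
\end{thm}

The first assertion is elementary.
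For the second we use the decision problem, which has a rational threshold $\alpha$ as a further input and asks whether
\begin{equation}\label{eqn:dec}
\s T_1T_2\dotsm T_N\s^\top\ge\alpha\qquad\text{for some } T_1,\dotsc,T_N\in\T.
\end{equation}
Our main theorem shows that this is hard even when mutations are rare.

\begin{thm}\label{thm:main}
Fix $\e\in(0,1)$.
Problem \eqref{eqn:dec} is NP-complete for $d=3$ and $K=2$, even if all matrix entries are positive and all diagonal entries exceed $1-\e$.
The same holds for $d=4$ and $K=2$ when, in addition, each matrix is a Kronecker product of two $2\times2$ transition matrices.
\end{thm}

The second case describes two loci, with two alleles each, that mutate independently.

Mira \textsl{et al.} do not use arbitrary transition matrices.
In their \defn{correlated probability model}, a genotype is a subset of a set of loci, and two genotypes are neighbors if they differ at exactly one locus.
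An antibiotic is given by a fitness function $f$ on the genotypes.
It moves a genotype $U$ to a neighbor $V$ with probability proportional to $\max\{f(V)-f(U),0\}$, and it fixes $U$ if no neighbor is strictly fitter.
The reduction in~\cite{TY} does not produce matrices of this form.

\begin{thm}\label{thm:cpm}
Problem \eqref{eqn:dec} is NP-complete in the correlated probability model with two antibiotics and ten loci.
\end{thm}

Two $3\times3$ matrices have no room for a state or a letter per clause.
We instead store the clauses in the minimal polynomial of a real number, and use a rational approximation of that number as a common eigenvalue of the two matrices.
This goes through the following statement.

\begin{thm}\label{thm:geo}
Given $N$ in unary and rationals $a\in(0,1)$, $y$ and $\delta>0$, it is NP-complete to decide whether some $(w_0,\dotsc,w_{N-1})\in\{0,1\}^N$ satisfies
\[ \Bigl|\sum_{j=0}^{N-1}w_ja^j-y\Bigr|\le\delta. \]
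\end{thm}

Section~\ref{sec:construction} gives the reduction, which is deterministic.
Theorems~\ref{thm:class}, \ref{thm:main} and~\ref{thm:geo} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:cpm} in Section~\ref{sec:cpm}.

\subsection{Related literature}
The time machine is a finite-horizon Markov decision process without observations.
Papadimitriou and Tsitsiklis~\cite{PT} proved NP-hardness for such processes.
Condon~\cite{Condon} showed that the related max word problem for matrices is NP-hard to approximate within any constant factor.
The closest result to ours is due to Wu and He~\cite[Theorem~1 and Remark~2]{WH}.
They proved that optimizing a linear objective over products of two stochastic matrices is NP-hard, and that it takes polynomial time when the two matrices are $2\times2$.
All of these hardness proofs use unbounded dimension.
Theorem~\ref{thm:class} shows that hardness begins in dimension three.
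For exact computations by integer programming, see Kocuk~\cite{Kocuk}.

If the length is unrestricted, one obtains the emptiness problem for probabilistic automata.
Rote~\cite{Rote} proved it undecidable with seven states and five letters, and with two letters at the cost of more states.
Undecidability proofs often yield NP-hard bounded problems~\cite{KESRD}, but we know of no earlier hardness result with three states and two letters.
The problem in Theorem~\ref{thm:geo} is a bounded and approximate form of the target discounted-sum problem of Boker, Henzinger and Otop~\cite{BHO}.

Several of our tools come from earlier work.
Sidon sets were used to place Boolean constraints in the coefficients of a polynomial product by Liu, Feng and Pan~\cite{LFP}, in their work on cyclotomic ideal lattices.
Lemma~\ref{lem:ljunggren} below is a special case of a theorem of Filaseta and Matthews~\cite{FM}, and the proof we include follows the method of Ljunggren~\cite{Lj}.
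Running two independent copies of a chain to obtain a quadratic objective is a standard device for probabilistic automata; see~\cite{Rote}.
The use of an irreversible loss to enforce an order on the drugs, in Section~\ref{sec:cpm}, follows~\cite{TY}.

Our theorems concern exact optimization, and the gap between positive and negative instances is exponentially small.
An inverse polynomial gap is not to be expected when $d$ is fixed.
Transition matrices do not expand $\ell_1$ distances, so dynamic programming on a grid in the simplex attains additive error $\eta$ in time polynomial in the input size and $1/\eta$.

\subsection{Open problems}
Three questions are left by our construction.
\begin{enumerate}
\item How many loci are needed in Theorem~\ref{thm:cpm}? Are the four loci of~\cite{Mira} enough?
\item Is \eqref{eqn:dec} NP-hard for two doubly stochastic $3\times3$ matrices?
\item Does Theorem~\ref{thm:geo} hold for some fixed rational number $a$?
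\end{enumerate}

\section{Reduction construction}\label{sec:construction}

We reduce from positive not-all-equal $3$-SAT.
An instance consists of three-element sets $c_1,\dotsc,c_m\subseteq\{1,\dotsc,n\}$, called \defn{clauses}.
It is \defn{satisfiable} if there is $v\in\{0,1\}^n$ such that
\[ \sum_{i\in c_r}v_i\in\{1,2\}\qquad\text{for } r=1,\dotsc,m. \]
This is the two-coloring problem for $3$-uniform hypergraphs, which is NP-complete~\cite{Lovasz}.
From an instance we construct two polynomials, then a geometric progression, and finally two matrices.

A \defn{$0,1$-polynomial} is one whose coefficients all lie in $\{0,1\}$.
For a polynomial $F$ with $F(0)\ne0$, write $F^*(X)=X^{\deg F}F(1/X)$.

Put $\sigma_i=i+2ni^2$ and $\Sigma=\{\sigma_1,\dotsc,\sigma_n\}$.
This is a Sidon set: the differences $\sigma_i-\sigma_j$ with $i\ne j$ are all distinct.
Indeed, if $\sigma_i-\sigma_j=\sigma_k-\sigma_l$, then reduction modulo $2n$ gives $i-j=k-l$.
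Hence $i^2-j^2=k^2-l^2$, so $i+j=k+l$ and $(i,j)=(k,l)$.

Let $b=\max\{\sigma_n,\lceil8/\e^2\rceil\}$ and $L=2b+1$.
Let $u$ be the least integer with $u\ge3m+6$ and $3m+5+u\equiv1\pmod{30}$.
Define
\begin{align*}
G&=1+X^L+\sum_{r=1}^m\sum_{i\in c_r}X^{(r+1)L-\sigma_i}+\sum_{k=1}^uX^{(2m+2k+1)L},\\
Y&=\sum_{\substack{0\le j\le b\\ j\notin\Sigma}}X^{L+j}-\sum_{r=1}^mX^{(r+1)L}.
\end{align*}
Then $G$ is a $0,1$-polynomial with $G(0)=1$, and $G(1)+3$ is coprime to $30$.
The last sum in $G$ serves only to control the values at $\pm1$.

Let $H=\max\{H_0,1+\deg G\}$, where $H_0$ is the absolute constant of Lemma~\ref{lem:triple} below.
By trying all integer triples
\begin{equation}\label{eqn:box}
e_1\in[2H,3H),\qquad e_2\in[4H,5H),\qquad e_3\in[50H,100H),
\end{equation}
find one for which
\begin{equation}\label{eqn:P}
P=G+X^{e_1}+X^{e_2}+X^{e_3}
\end{equation}
is coprime to $P^*$.
We will show that such a triple exists and that $P$ is then irreducible.

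Set $N=\deg P+b+1$ and $\delta=2^{-N^2-2}$.
The last $u$ exponents of $G$ are odd, so
\[ P(-1)\le3m+5-u<0<P(0). \]
By bisection, find a rational $a\in(0,1)$ such that
\begin{equation}\label{eqn:a}
|a-\rho|\le\delta/N^2\qquad\text{for some $\rho\in(0,1)$ with $P(-\rho)=0$.}
\end{equation}
Define the target $y$, and the \defn{residual} of a word $w\in\{0,1\}^N$, by
\[ y=Y(-a)+\sum_{\substack{0\le j<N\\ j\text{ odd}}}a^j,\qquad R(w)=\sum_{j=0}^{N-1}w_ja^j-y. \]

It remains to define the antibiotics.
Put
\[ \mu=\frac{y}{1+a+\dotsb+a^{N-1}},\qquad \gamma=\frac{1-a}{2(1+|\mu|)}, \]
and for $g\in\{0,1\}$ let
\[ p_g=\frac{1-a+\gamma(g-\mu)}2,\qquad q_g=\frac{1-a-\gamma(g-\mu)}2. \]
Since $|\gamma(g-\mu)|\le(1-a)/2$, both $p_g$ and $q_g$ lie in $(0,1-a)$.
Take $\T=\{A_0,A_1\}$, where
\[
A_g=\begin{pmatrix}
(1-p_g)(1-q_g)+p_gq_g & (1-p_g)q_g & p_g(1-q_g)\\
2p_g(1-p_g) & (1-p_g)^2 & p_g^2\\
2q_g(1-q_g) & q_g^2 & (1-q_g)^2
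\end{pmatrix}.
\]
These are positive transition matrices, and they are distinct because $p_0\ne p_1$.
The length of the plan is $N$, and the threshold is
\[ \alpha=\tfrac12\bigl(1+a^{2N}-4\gamma^2\delta^2\bigr)\in\bigl(\tfrac13,1\bigr). \]

For fixed $\e$, both $H$ and $N$ are $O(mn^3)$.
The search for $P$ takes $O(H^3)$ greatest common divisor computations with $0,1$-polynomials of degree $O(H)$.
The bisection takes $O(N^2)$ steps, and all later numbers have polynomially many bits.
The construction therefore runs in polynomial time.

\section{Proof of Main Theorem}\label{sec:proof}

We first show that $P$ exists and is irreducible.
We then follow the clauses through the three stages of the construction.

\begin{lem}\label{lem:triple}
There is an absolute constant $H_0$ with the following property.
Let $H\ge H_0$ be an integer, and let $G$ be a $0,1$-polynomial of degree less than $H$ with $G(0)=1$ and $\gcd(G(1)+3,30)=1$.
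Then for some triple in \eqref{eqn:box}, the polynomial $P$ in \eqref{eqn:P} is coprime to $P^*$.
\end{lem}

\begin{proof}
Choose $e_1,e_2,e_3$ independently and uniformly from their ranges.
We bound the probability that $P$ and $P^*$ have a common complex root.

We begin with roots of unity.
The polynomial $P$ has a root of order $k$ exactly when the cyclotomic polynomial $\Phi_k$ divides it in $\Z[X]$.
This is impossible for $k=1$, since $P(1)>0$.
It is also impossible for $2\le k\le5$, since then $\Phi_k(1)\in\{2,3,5\}$ does not divide $P(1)=G(1)+3$.
In general it requires $\varphi(k)<100H$.
By the standard bound $k^{2/3}=O(\varphi(k))$, this implies $k\le CH^{3/2}$ for an absolute constant~$C$.

Fix $k\ge6$ and a primitive $k$th root of unity $\zeta$, and put $\beta=1/k+1/H$.
Each range in \eqref{eqn:box} consists of at least $H$ consecutive integers.
So each $\zeta^{e_i}$ takes any given value with probability at most~$\beta$.
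The equation $P(\zeta)=0$ reads
\[ \zeta^{e_1}+\zeta^{e_2}=c,\qquad\text{where } c=-G(\zeta)-\zeta^{e_3}. \]
Condition on $e_3$.
If $c\ne0$, then at most two ordered pairs of points on the unit circle sum to~$c$, because two distinct circles meet in at most two points.
In this case the equation holds with probability at most $2\beta^2$.
The case $c=0$ occurs with probability at most $\beta$, and then the equation holds with conditional probability at most~$\beta$.
Hence $\Pr[\Phi_k\mid P]\le3\beta^2$.
Since $\sum_{k\ge6}k^{-2}<1/5$, the probability that $P$ vanishes at some root of unity is at most
\[ 3\sum_{6\le k\le CH^{3/2}}\Bigl(\frac1k+\frac1H\Bigr)^2\le\frac35+O(H^{-1/2}). \]

For the other roots, condition on $e_1$ and $e_2$, and let $F=G+X^{e_1}+X^{e_2}$.
A common root $z$ of $P$ and $P^*$ is nonzero and satisfies $F(z)=-z^{e_3}$ and $F(1/z)=-z^{-e_3}$.
Multiplying these shows that $z$ is a root of $FF^*-X^{e_2}$.
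This polynomial has degree $2e_2<10H$ and does not depend on~$e_3$.
If $z$ is not a root of unity, then $F(z)=-z^{e_3}$ holds for at most one~$e_3$.
So fewer than $10H$ of the $50H$ choices of $e_3$ give a common root that is not a root of unity.

The probability of a common root is thus at most $4/5+O(H^{-1/2})$, with an absolute implied constant.
This is less than $1$ for large~$H$.
\end{proof}

\begin{lem}[cf.~\cite{FM}]\label{lem:ljunggren}
Let $F$ be a $0,1$-polynomial of degree $e$ with $F(0)=1$, and let $P=F+X^D$ with $D>3e$.
If $P$ is coprime to $P^*$, then $P$ is irreducible over~$\Q$.
\end{lem}

\begin{proof}
Suppose not.
By Gauss's lemma, $P=UV$ with $U,V\in\Z[X]$ nonconstant.
Let $W=UV^*$.
Then $W$ has degree $D$ and a nonzero constant term, and
\[ WW^*=PP^*,\qquad W(1)=P(1). \]
Write $W=\sum_jW_jX^j$.
Comparing coefficients of $X^D$ in the first identity gives $\sum_jW_j^2=P(1)$.
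By the second, $\sum_jW_j(W_j-1)=0$, so $W$ is a $0,1$-polynomial.

Let $t=F(1)$ and let $S$ be the set of exponents of~$W$.
Then $|S|=t+1$ and $0,D\in S$.
The identity $WW^*=PP^*$ says that $S$ has the same multiset of differences as the set of exponents of~$P$.
Among the latter differences, those larger than $e$ are the $t$ numbers $D-j$, where $j$ is an exponent of~$F$.
All of them are at least $D-e$.
As $0\in S$, it follows that $S$ is the union of $S_0=S\cap[0,e]$ and $S_1=S\cap[D-e,D]$.

Differences within $S_0$ or within $S_1$ are at most $e$, while those between the two sets are at least $D-2e>e$.
Thus $|S_0||S_1|=t$ and $|S_0|+|S_1|=t+1$, so one of the two sets is a singleton.
If $S_1=\{D\}$, then comparing the differences larger than $e$ gives $W=P$, and hence $V=V^*$.
If $S_0=\{0\}$, the same comparison gives $W=P^*$, and hence $U=U^*$.
In either case $P=UV$ and $P^*=U^*V^*$ have a nonconstant common factor, a contradiction.
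\end{proof}

Since $e_3>3e_2$, the two lemmas show that the search in Section~\ref{sec:construction} succeeds and returns a monic irreducible polynomial~$P$.

\begin{lem}\label{lem:coset}
The clauses are satisfiable if and only if $P$ divides $E-Y$ for some $0,1$-polynomial $E$ of degree less than~$N$.
\end{lem}

\begin{proof}
Recall that $P$ is monic, $\deg Y<N$ and $N=\deg P+b+1$.
So the second condition says that $Y+PQ$ is a $0,1$-polynomial for some $Q=\sum_{j=0}^bQ_jX^j\in\Z[X]$.

For any such $Q$, the three terms of $P$ belonging to the clause $c_r$ contribute to $PQ$ only in degrees
\[ [(r+1)L-b,\ (r+1)L+b]. \]
Every other term $X^e$ of $P$ contributes a copy of $Q$ in degrees $[e,e+b]$.
Call these intervals \defn{windows}.
They are pairwise disjoint, because $L=2b+1$ and $H>\deg G>b$.
In particular, $Y+PQ$ has the following coefficients:
\begin{equation}\label{eqn:coeffs}
\begin{array}{ll}
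Q_j&\text{at $X^j$, for $0\le j\le b$},\\[2pt]
Q_j+1&\text{at $X^{L+j}$, for $0\le j\le b$ with $j\notin\Sigma$},\\[2pt]
\sum_{i\in c_r}Q_{\sigma_i}-1\quad&\text{at $X^{(r+1)L}$, for $1\le r\le m$}.
\end{array}
\end{equation}

Suppose that $Y+PQ$ is a $0,1$-polynomial.
By the first line of \eqref{eqn:coeffs}, the numbers $v_i=Q_{\sigma_i}$ lie in $\{0,1\}$.
By the third line, they satisfy every clause.

Conversely, let $v$ be a satisfying assignment and put $Q=\sum_kv_kX^{\sigma_k}$.
All coefficients in \eqref{eqn:coeffs} then lie in $\{0,1\}$, and $Y$ has no terms in other degrees.
In the window of $c_r$, the coefficient at $X^{(r+1)L+t}$ with $t\ne0$ is the sum of $v_k$ over the pairs $(k,i)$ with $i\in c_r$ and $\sigma_k-\sigma_i=t$.
There is at most one such pair, since $\Sigma$ is a Sidon set.
Each remaining coefficient is zero or a coefficient of~$Q$.
Hence $Y+PQ$ is a $0,1$-polynomial.
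\end{proof}

Irreducibility lets us test this divisibility at a single real number.

\begin{lem}\label{lem:gap}
If the clauses are satisfiable, then $|R(w)|\le\delta$ for some $w\in\{0,1\}^N$.
Otherwise $|R(w)|\ge3\delta$ for all $w\in\{0,1\}^N$.
\end{lem}

\begin{proof}
Let $E_w$ have coefficient $w_j$ at $X^j$ for even $j<N$, and $1-w_j$ for odd $j<N$.
As $w$ varies, $E_w$ runs through all $0,1$-polynomials of degree less than~$N$.
Put $W=E_w-Y$.
The definition of $y$ gives $R(w)=W(-a)$.
The coefficients of $W$ have absolute value at most~$2$, so $|W'|\le N^2$ on $[-1,1]$.
By \eqref{eqn:a},
\begin{equation}\label{eqn:close}
|R(w)-W(-\rho)|\le\delta.
\end{equation}
If $P$ divides $W$, then $W(-\rho)=0$, and so $|R(w)|\le\delta$.

Suppose that $P$ does not divide~$W$.
Since $P$ is monic and irreducible, the resultant $\prod_{P(z)=0}W(z)$ is a nonzero integer.
Each root $z$ of the $0,1$-polynomial $P$ has $|z|<2$, and hence $|W(z)|<2^{N+1}$.
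There are at most $N-2$ roots other than $-\rho$.
Therefore
\[ |W(-\rho)|\ge2^{-(N+1)(N-2)}\ge2^{-N^2}=4\delta, \]
and \eqref{eqn:close} gives $|R(w)|\ge3\delta$.
Now apply Lemma~\ref{lem:coset}.
\end{proof}

A proposed word $w$ can be checked by exact arithmetic in polynomial time, so Lemma~\ref{lem:gap} proves Theorem~\ref{thm:geo}.
We turn to the matrices.

\begin{lem}\label{lem:value}
Let $g_1,\dotsc,g_N\in\{0,1\}$, and put $w_j=g_{N-j}$ for $0\le j<N$.
Then
\[ \s A_{g_1}\dotsm A_{g_N}\s^\top=\tfrac12\bigl(1+a^{2N}-\gamma^2R(w)^2\bigr). \]
\end{lem}

\begin{proof}
Consider one locus with alleles $-1$ and $+1$.
Let antibiotic $g$ change $-1$ to $+1$ with probability $p_g$, and $+1$ to $-1$ with probability~$q_g$.
Write $Z_t$ for the allele after applying $g_1,\dotsc,g_t$.
Then
\[ \E[Z_t\mid Z_{t-1}]=(1-p_{g_t}-q_{g_t})Z_{t-1}+p_{g_t}-q_{g_t}=aZ_{t-1}+\gamma(g_t-\mu). \]
For a fixed initial allele $Z_0$, iteration and the definition of $\mu$ give
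\begin{equation}\label{eqn:mean}
\E Z_N=a^NZ_0+\gamma\sum_{j=0}^{N-1}(w_j-\mu)a^j=a^NZ_0+\gamma R(w).
\end{equation}

Now take two independent such loci $Z^+$ and $Z^-$, started at $+1$ and $-1$ respectively.
The unordered pair of their alleles is a Markov chain.
With its states listed as $\{+1,-1\}$, $\{-1,-1\}$, $\{+1,+1\}$, its transition matrix under antibiotic $g$ is~$A_g$.
So the value of the plan is
\[ \Pr[Z_N^+\ne Z_N^-]=\tfrac12\bigl(1-\E Z_N^+\cdot\E Z_N^-\bigr), \]
and \eqref{eqn:mean} gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The value of a plan can be computed exactly in polynomial time, so \eqref{eqn:dec} is in NP.
By Lemmas~\ref{lem:gap} and~\ref{lem:value}, the optimum of the constructed instance is
\begin{equation}\label{eqn:margin}
\begin{cases}
\text{at least }\alpha+\gamma^2\delta^2&\text{if the clauses are satisfiable,}\\
\text{at most }\alpha-\gamma^2\delta^2&\text{otherwise.}
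\end{cases}
\end{equation}
This proves NP-hardness for two positive $3\times3$ matrices.

To bound the diagonal entries, put $x=1-\rho$.
Every nonconstant term of $P$ has degree at least~$L$, so $P(-\rho)=0$ implies $1\le\sum_{j\ge L}\rho^j=\rho^L/x$.
Thus $x\le(1-x)^L\le1/(Lx)$, which gives $x\le L^{-1/2}$.
Using \eqref{eqn:a} and $N>L>16/\e^2$, we get
\[ 1-a\le2L^{-1/2}<\e/2. \]
The state changes only if one of the two loci mutates, which has probability less than $2(1-a)<\e$.

For the second assertion, use the ordered pair $(Z^+,Z^-)$ as the state, with wild type $(+1,-1)$.
Its transition matrices are Kronecker products of positive $2\times2$ transition matrices, and their diagonal entries exceed $1-\e$ for the same reason.
By \eqref{eqn:mean}, the value of a plan is
\[ \frac{1+\E Z_N^+}2\cdot\frac{1-\E Z_N^-}2=\frac{(1+a^N)^2-\gamma^2R(w)^2}4. \]
By Lemma~\ref{lem:gap}, the threshold $\bigl((1+a^N)^2-4\gamma^2\delta^2\bigr)/4$ can be reached exactly when the clauses are satisfiable.
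\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $d\ge3$ and $K\ge2$.
Use the $K$ distinct matrices
\[ \bigl((1-\lambda)A_0+\lambda A_1\bigr)\oplus I_{d-3},\qquad\lambda=0,\tfrac1{K-1},\dotsc,1. \]
The added states are never reached.
The value of a plan is an affine function of each matrix separately, so some optimal plan uses only $\lambda\in\{0,1\}$.
Hence the optimum is unchanged, and hardness follows from Theorem~\ref{thm:main}.

The cases $K=1$ and $d=1$ are immediate.
If $d=2$, each antibiotic acts on the probability of the wild type by an affine map of $[0,1]$.
The least and greatest probabilities attainable after $t+1$ steps are therefore among the $2K$ images of the least and greatest attainable after $t$ steps.
Keeping these two numbers, with plans that attain them, solves \eqref{eqn:tm} in polynomial time.
\end{proof}

\section{Proof for fitness landscapes}\label{sec:cpm}

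We prove Theorem~\ref{thm:cpm} by simulating each step of the instance $(A_0,A_1,N,\alpha)$ with six steps of the correlated probability model.
Membership in NP holds as before.

The ten loci are $x_i,y_i,z_i$ for $i=1,2,3$, and one more locus~$\dagger$.
The wild type is $\{x_1\}$.
(Exchanging the names of the two alleles at $x_1$ makes it the empty set.)
Call the genotypes in the following table \defn{regular}, where $i,j\in\{1,2,3\}$.
The table assigns to each of them a phase, a fitness $f_g$ under each antibiotic $g\in\{0,1\}$, and a list of \defn{permitted} antibiotics.
\[
\begin{array}{c|cccccc}
\text{phase}&0&1&2&3&4&5\\ \hline
\text{genotype}&\{x_i\}&\{x_i,y_j\}&\{y_j\}&\{y_j,z_j\}&\{z_j\}&\{z_j,x_j\}\\
f_0&3&3+(A_0)_{ij}&5&6&7&0\\
f_1&3&3+(A_1)_{ij}&5&0&1&2\\
\text{permitted}&0,1&0,1&0&0&1&1
\end{array}
\]
All other genotypes without $\dagger$ have fitness $0$ under both antibiotics.
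For each genotype $U$ without $\dagger$, set
\[ f_g(U\cup\{\dagger\})=\begin{cases}
f_g(U)+200&\text{if $U$ is regular and $g$ is not permitted at $U$,}\\
f_g(U)&\text{otherwise.}
\end{cases} \]
Removing $\dagger$ never increases fitness, so a bacterium that acquires $\dagger$ never returns to the wild type.
The new instance has length $6N$ and threshold~$\alpha$.
Call a plan $(g_1,\dotsc,g_{6N})$ \defn{orderly} if each $g_t$ is permitted in phase $t-1$ modulo~$6$.

\begin{lem}\label{lem:cpm}
An orderly plan has value $\s A_{g_1}A_{g_7}\dotsm A_{g_{6N-5}}\s^\top$.
Every other plan has value less than~$1/4$.
\end{lem}

\begin{proof}
Let $U$ be regular and let $g$ be permitted at~$U$.
No irregular neighbor of $U$ is strictly fitter than~$U$.
The regular neighbors lie in the preceding and following phases, modulo~$6$.
The table shows that those in the preceding phase are less fit than $U$, and those in the following phase are fitter.

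In phase $0$, the fitness gains from $\{x_i\}$ are the numbers $(A_g)_{ij}$, which sum to~$1$.
So $\{x_i\}$ moves to $\{x_i,y_j\}$ with probability $(A_g)_{ij}$.
In every other phase there is just one fitter neighbor, and five more permitted steps give
\[ \{x_i,y_j\}\to\{y_j\}\to\{y_j,z_j\}\to\{z_j\}\to\{z_j,x_j\}\to\{x_j\}. \]
This proves the first assertion.

For a plan that is not orderly, consider the first step $t$ at which the condition fails.
Just before it, the whole population is regular and in phase $t-1$ modulo~$6$.
At each occupied genotype, acquiring $\dagger$ gains $200$ in fitness, while each of the nine other mutations gains at most~$7$.
So a fraction at least $200/263>3/4$ of the population acquires $\dagger$ and never returns.
\end{proof}

The antibiotics $g_1,g_7,\dotsc,g_{6N-5}$ of an orderly plan can be chosen freely, and $\alpha>1/3$.
By Lemma~\ref{lem:cpm}, the new instance reaches $\alpha$ exactly when the three-state instance does.
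This proves Theorem~\ref{thm:cpm}.
\qed

\begin{thebibliography}{KES+22}

\bibitem[BHO15]{BHO}
U.~Boker, T.~A. Henzinger and J.~Otop,
\emph{The target discounted-sum problem},
Proc. LICS 2015; arXiv:2511.22979.

\bibitem[Con93]{Condon}
A.~Condon,
\emph{The complexity of the max word problem and the power of one-way interactive proof systems},
Comput. Complexity \textbf{3} (1993), 292--305.

\bibitem[FM04]{FM}
M.~Filaseta and M.~Matthews, Jr.,
\emph{On the irreducibility of $0,1$-polynomials of the form $f(x)x^n+g(x)$},
Colloq. Math. \textbf{99} (2004), 1--5.

\bibitem[KES+22]{KESRD}
A.~Klingler, M.~van der Eyden, S.~Stengele, T.~Reinhart and G.~De las Cuevas,
\emph{Many bounded versions of undecidable problems are NP-hard},
arXiv:2211.13532.

\bibitem[Koc20]{Kocuk}
B.~Kocuk,
\emph{Optimization problems involving matrix multiplication with applications in material science and biology},
arXiv:2003.04658.

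\bibitem[LFP26]{LFP}
J.~Liu, Y.~Feng and Y.~Pan,
\emph{CVP is NP-complete for principal cyclotomic ideals},
arXiv:2608.23828.

\bibitem[Lju60]{Lj}
W.~Ljunggren,
\emph{On the irreducibility of certain trinomials and quadrinomials},
Math. Scand. \textbf{8} (1960), 65--70.

\bibitem[Lov73]{Lovasz}
L.~Lov\'asz,
\emph{Coverings and colorings of hypergraphs},
Proc. Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1973, 3--12.

\bibitem[MCG+14]{Mira}
P.~M. Mira, K.~Crona, D.~Greene, J.~C. Meza, B.~Sturmfels and M.~Barlow,
\emph{Rational design of antibiotic treatment plans},
arXiv:1406.1564.

\bibitem[PT87]{PT}
C.~H. Papadimitriou and J.~N. Tsitsiklis,
\emph{The complexity of Markov decision processes},
Math. Oper. Res. \textbf{12} (1987), 441--450.

\bibitem[Rot25]{Rote}
G.~Rote,
\emph{Probabilistic finite automaton emptiness is undecidable for a fixed automaton},
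Proc. MFCS 2025, LIPIcs \textbf{345}, Article~86; arXiv:2412.05198.

\bibitem[TY15]{TY}
N.~M. Tran and J.~Yang,
\emph{Antibiotics time machine is NP-hard},
arXiv:1505.02694.

\bibitem[WH18]{WH}
Z.~Wu and Q.~He,
\emph{Optimal switching sequence for switched linear systems},
arXiv:1805.04677.

\end{thebibliography}
\end{document}
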